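# When Apples and Oranges Add Up

Claude

*Autonomous unpublished manuscript*

## A Jaccard Dichotomy for Sets of Noisy Tiles

**Abstract.** An analyst who is told the distance between two mining results needs to know what that number means. Tatti and Vreeken compare results on binary data by turning them into sets of tiles and comparing the resulting maximum entropy models. They proved that for exact tiles their distance is the Jaccard dissimilarity. Many mining methods, however, produce noisy tiles.

In this paper we extend the Jaccard theorem to noisy tiles. We give a condition on how the tiles overlap, testable in polynomial time, and prove a dichotomy. If the condition holds, the distance is exactly a weighted Jaccard dissimilarity, however noisy the tiles and the background knowledge are. If it fails, tiles that overlap in the same way can lie at distance arbitrarily close to the maximum, 2. For arbitrary tile sets we bound the deviation from the Jaccard formula in terms of the noise, tightly up to a factor of two.

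We also strengthen the NP-hardness of finding the best redescription. For data with $N$ entries and any $\delta>0$, it is NP-hard to do better than the empty redescription, which has distance 1, even when one at distance at most $2^{-N^{1-\delta}}$ exists.

## 1 Introduction

Exploratory data mining offers many ways to describe one dataset, and an analyst has time to study only a few. To choose well, we need to know which results tell us the same thing.

Tatti and Vreeken (2012) proposed a measure for this purpose. They translate each result into *tiles*, that is, submatrices with a known proportion of ones. They then fit maximum entropy models and compare these by Kullback-Leibler divergence. Their central theorem says that if every tile is *exact*, containing only ones or only zeros, then the measure is the Jaccard dissimilarity of the covered areas. In that case it lies between 0 and 1 and obeys the triangle inequality.

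Exactness is a strong assumption. Clusterings give noisy tiles, and so does background knowledge such as column margins. For noisy tiles, Tatti and Vreeken gave an upper bound of 2 and formulas for disjoint and for nested tile sets. This leaves open when the measure can be read as a proportion of unshared information.

We answer this question in terms of the way the tiles overlap. Call two results *compatible* if the matrix can be cut into two parts, treated separately by both results, such that in each part one result knows everything the other does. Our main result, Theorem 1, shows that on any pairwise compatible family the measure is a weighted Jaccard dissimilarity. The theorem for exact tiles and the formulas for disjoint and nested sets are special cases. No weaker condition on the overlaps suffices: for every incompatible pair we can choose sizes and data that bring the distance arbitrarily close to 2.

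Two further theorems describe the measure without compatibility. With little noise it stays close to the Jaccard formula (Theorem 2). With unrestricted noise it can approximate any table of pairwise values in $[0,2]$ (Theorem 3).

Finally we consider redescription, where we select candidate tiles so as to minimise the distance to a target. Tatti and Vreeken proved that finding the optimum is NP-hard. We show that even an approximation within an exponential factor is NP-hard (Theorem 4).

The paper proceeds as follows. Section 2 fixes notation, and Section 3 introduces compatibility. We state the results on the distance in Section 4 and turn to applications in Section 5. Section 6 covers related work, and Sections 7 and 8 contain discussion and conclusions. The proofs are collected in Appendix A.

## 2 Preliminaries

Let $E$ be the set of entries of an $n$-by-$m$ binary matrix, and let $N=nm$. A *tile* $T$ consists of a non-empty set of rows and a non-empty set of columns, and $s(T)\subseteq E$ is their product. For a tile set $\mathcal T$ we write $s(\mathcal T)=\bigcup_{T\in\mathcal T}s(T)$. If $m=1$, every non-empty set of entries is a tile.

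Each tile has a *frequency* $\alpha_T\in[0,1]$. The tile is *exact* if $\alpha_T\in\{0,1\}$ and *noisy* otherwise. Frequencies are always assumed *consistent*: some $x\in[0,1]^E$ has average $\alpha_T$ on $s(T)$ for every tile under consideration. In all our constructions $x$ is a binary dataset.

The model of $\mathcal T$ is the distribution over datasets of largest entropy among those in which every $T\in\mathcal T$ has expected frequency $\alpha_T$. We write $H(\mathcal T)$ for its entropy, and $\mathit{KL}(\mathcal T\,\|\,\mathcal U)$ for the divergence between two such models. Given background tiles $\mathcal B$, and with $\mathcal M=\mathcal T\cup\mathcal U\cup\mathcal B$, the distance is

$$d(\mathcal T,\mathcal U;\mathcal B)=\frac{\mathit{KL}(\mathcal M\,\|\,\mathcal T\cup\mathcal B)+\mathit{KL}(\mathcal M\,\|\,\mathcal U\cup\mathcal B)}{\mathit{KL}(\mathcal M\,\|\,\mathcal B)} .$$

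It is defined to be 1 if the denominator vanishes.

We use two facts from Tatti and Vreeken (2012, Theorem 2 and Corollary 2). First, the entries are independent under every model. Second, $\mathit{KL}(\mathcal A\,\|\,\mathcal B)=H(\mathcal B)-H(\mathcal A)$ whenever $\mathcal B\subseteq\mathcal A$.

The result that we extend is their Theorem 5. If all tiles are exact, then

$$d(\mathcal T,\mathcal U;\mathcal B)=1-\frac{|X\cap Y|}{|X\cup Y|},\qquad X=s(\mathcal T)\setminus s(\mathcal B),\quad Y=s(\mathcal U)\setminus s(\mathcal B). \tag{1}$$

In Jaccard ratios we read $0/0$ as $0$.

The base of the logarithm does not affect $d$, and we use base 2. Let $h$ be the binary entropy function and $\varphi=1-h$. The series $\varphi(\frac12+t)=\frac1{\ln2}\sum_{j\ge1}\frac{(2t)^{2j}}{2j(2j-1)}$ has positive coefficients and equals 1 at $t=\frac12$. Hence

$$2t^2\le\varphi(\tfrac12+t)\le4t^2\qquad\text{for } |t|\le\tfrac12 . \tag{2}$$

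## 3 Sets of Noisy Tiles as Subspaces

A tile set tells us the number of ones in each tile, and therefore every linear combination of these numbers. Let $\langle\mathcal T\rangle\subseteq\mathbb R^E$ be the span of the indicator vectors of the tiles in $\mathcal T$. For any subspace $V\subseteq\mathbb R^E$ define

$$I(V)=\min\Big\{\sum_{e\in E}\varphi(y_e)\;\Big|\; y\in[0,1]^E,\ y-x\perp V\Big\}.$$

We call the sum the *cost* of $y$. Enlarging $V$ cannot decrease $I(V)$. As the models have independent entries, $I(\langle\mathcal T\rangle)=N-H(\mathcal T)$, and we abbreviate this to $I(\mathcal T)$.

The *gain* of $\mathcal T$ over the background is $\Gamma(\mathcal T)=I(\mathcal T\cup\mathcal B)-I(\mathcal B)$. If $\Gamma(\mathcal T\cup\mathcal U)>0$, then

$$d(\mathcal T,\mathcal U;\mathcal B)=2-\frac{\Gamma(\mathcal T)+\Gamma(\mathcal U)}{\Gamma(\mathcal T\cup\mathcal U)} . \tag{3}$$

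For $Y\subseteq E$, let $v|_Y$ be the vector $v$ with its coordinates outside $Y$ set to zero. Let $V[Y]$ be the space of vectors in $V$ that vanish outside $Y$.

**Definition 1.** Subspaces $V$ and $W$ are *compatible* if $E$ is a disjoint union of two possibly empty sets $E_1,E_2$ such that

$$v|_{E_2}\in V\cap W\ \text{ for all }v\in V,\qquad w|_{E_1}\in V\cap W\ \text{ for all }w\in W.$$

Tile sets $\mathcal T$ and $\mathcal U$ are *compatible given* $\mathcal B$ if $\langle\mathcal T\cup\mathcal B\rangle$ and $\langle\mathcal U\cup\mathcal B\rangle$ are compatible.

Equivalently, $V=V[E_1]\oplus V[E_2]$ and $W=W[E_1]\oplus W[E_2]$, with $W[E_1]\subseteq V[E_1]$ and $V[E_2]\subseteq W[E_2]$. The frequencies play no role in the definition.

For compatible spaces we have $V+W=V[E_1]\oplus W[E_2]$ and $V\cap W=W[E_1]\oplus V[E_2]$. The minimisation defining $I$ separates over $E_1$ and $E_2$ for all four spaces, so

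$$I(V+W)+I(V\cap W)=I(V)+I(W). \tag{4}$$

**Example 1.** Replacing an exact tile by its single entries changes no model, since both force the same values on the same entries. After this replacement, a set of exact tiles spans a coordinate subspace. Any two coordinate subspaces are compatible: take $E_1$ to be the support of the first. Nested subspaces are compatible as well, and so are subspaces with disjoint supports.

We need two other descriptions of compatibility. The first lets us pass from pairs to whole families, and the second produces a counterexample whenever compatibility fails.

**Lemma 1.** *For subspaces $V,W\subseteq\mathbb R^E$ the following are equivalent.*

*(i) $V$ and $W$ are compatible.*

*(ii) For all weights $c_e>0$, the orthogonal projections onto $V$ and $W$ in the inner product $\sum_e c_eu_ev_e$ commute.*

*(iii) $(V+W)[Y]=V[Y]+W[Y]$ for every $Y\subseteq E$.*

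*Proof.* Given in Appendix A. ∎

We can test compatibility in polynomial time. Compute the ordinary projection matrices onto $V$ and $W$, which are rational. Join $e,f\in E$ by an edge if either matrix is non-zero at $(e,f)$. Both spaces split over the components of this graph. Moreover, any valid $E_1$ is a union of components, since both matrices are block diagonal with respect to $E_1,E_2$. So the spaces are compatible if and only if, for each component $Y$, one of $V[Y]$ and $W[Y]$ contains the other.

## 4 Comparing Sets of Noisy Tiles

We first make precise what it means for tiles to overlap in the same way. A *resizing* of a collection of tiles replaces each entry by a non-empty block of rows in a one-column binary dataset, and each tile by the union of its blocks. Frequencies are read from the new dataset. A resizing keeps the Venn diagram of the tiles, but may change the sizes and contents of its regions. Compatible tile sets stay compatible, as we can replace $E_1$ and $E_2$ by the unions of their blocks.

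**Theorem 1.** *Let $\mathcal T_1,\dots,\mathcal T_k$ and $\mathcal B$ be tile sets.*

*(a) Suppose that the $\mathcal T_i$ are pairwise compatible given $\mathcal B$. Then there are a set $\Omega$ with $|\Omega|\le N$ and subsets $X_1,\dots,X_k\subseteq\Omega$, depending only on the positions of the tiles, with the following property. For all consistent frequencies there are non-negative weights $\mu$ on $\Omega$ such that*

$$\Gamma\Big(\bigcup_{i\in R}\mathcal T_i\Big)=\mu\Big(\bigcup_{i\in R}X_i\Big)\qquad\text{for all }R\subseteq\{1,\dots,k\}. \tag{5}$$

*In particular, for all $i$ and $j$,*

$$d(\mathcal T_i,\mathcal T_j;\mathcal B)=1-\frac{\mu(X_i\cap X_j)}{\mu(X_i\cup X_j)} .$$

*(b) Suppose that $\mathcal T_i$ and $\mathcal T_j$ are not compatible given $\mathcal B$. Then for every $\varepsilon>0$ there is a resizing in which $d(\mathcal T_i,\mathcal T_j;\mathcal B)>2-\varepsilon$. Moreover, if we append one new entry $Z$ to this dataset and add it as a tile to both sets, then their distance still exceeds $2-\varepsilon$, while each is within $\varepsilon$ of $\{Z\}$.*

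*Proof.* Given in Appendix A. ∎

Thus the Venn diagram of the tiles either guarantees a weighted Jaccard formula, or it allows distances near 2 and arbitrarily bad violations of the triangle inequality. Part (b) also shows that the upper bound of 2 cannot be lowered.

The weights in (a) are explicit. Each element of $\Omega$ is a group $S$ of results, and $\mu(S)$ is the information shared by precisely the results in $S$. For exact tiles, split into entries as in Example 1, it is the number of entries outside $s(\mathcal B)$ covered by precisely those results. This recovers (1).

On a compatible family we therefore have $d\le1$. The triangle inequality holds too, since weighted Jaccard dissimilarity satisfies it on sets of positive weight (Marczewski and Steinhaus 1958), and a set of weight zero is at distance 1 from every set.

**Example 2.** Fix a hierarchical clustering of the rows, and let $\mathcal B$ be the column margins. Convert each pruning of the hierarchy into a tile set with one tile per cluster and column. All these tiles may be noisy. Any two prunings are compatible: let $E_1$ consist of the rows whose cluster in the first pruning lies inside their cluster in the second. Here we may take $X_i$ to be the set of splits made by the $i$th pruning, each weighted by the entropy that it removes.

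**Example 3.** Call a block of rows in a one-column dataset a *mask* if exactly half of its entries are ones. Let $G$ be a mask with $2L$ rows, and let $Z$ be one further entry holding a one. Take $\mathcal T=\{G\}$, $\mathcal U=\{G\cup Z\}$ and $\mathcal B=\emptyset$. Then $\Gamma(\mathcal T)=0$, and $\Gamma(\mathcal U)\le1/(2L+1)$ by (2). Together the tiles reveal $Z$, so $\Gamma(\mathcal T\cup\mathcal U)=1$. The distance is at least $2-1/(2L+1)$.

Example 3 uses very noisy tiles. With little noise, formula (1) remains approximately true however the tiles overlap. Define the *noise level* of $\mathcal M=\mathcal T\cup\mathcal U\cup\mathcal B$ as

$$\nu=\min\Big\{\frac12,\ \frac1{|s(\mathcal M)|}\sum_{T\in\mathcal M}|s(T)|\min(\alpha_T,1-\alpha_T)\Big\}.$$

**Theorem 2.** *Let $\mathcal T,\mathcal U,\mathcal B$ be arbitrary tile sets. Let $X$ and $Y$ be as in (1), with $X\cup Y\neq\emptyset$. Then*

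$$\left|\,d(\mathcal T,\mathcal U;\mathcal B)-\Big(1-\frac{|X\cap Y|}{|X\cup Y|}\Big)\right|\le 2h(\nu)\,\frac{|s(\mathcal M)|}{|X\cup Y|} .$$

*For every rational $\nu\in(0,\frac12]$ there is an instance with $\mathcal B=\emptyset$ in which the left side is half of the right side.*

*Proof.* Given in Appendix A. ∎

Setting $\nu=0$ again gives (1). Without background knowledge the error is at most $2h(\nu)$.

If we assume neither compatibility nor low noise, then the pairwise distances can be essentially anything.

**Theorem 3.** *Let $\delta_{ij}\in[0,2]$ for $1\le i<j\le k$, and let $\varepsilon>0$. There are a binary dataset and tile sets $\mathcal T_1,\dots,\mathcal T_k$ such that $|d(\mathcal T_i,\mathcal T_j;\emptyset)-\delta_{ij}|<\varepsilon$ for all $i<j$.*

*Proof.* Given in Appendix A. ∎

## 5 Applying the Results

### 5.1 Redescribing Sets of Noisy Tiles

In the problem REDESCRIBE we are given a target $\mathcal T$, candidates $\mathcal U$ and background $\mathcal B$. We seek $\mathcal V\subseteq\mathcal U$ minimising $d(\mathcal V,\mathcal T;\mathcal B)$, and we denote the minimum by $\mathrm{OPT}$. The empty set has distance exactly 1, so $\mathrm{OPT}\le1$.

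Tatti and Vreeken (2012, Theorem 11) showed that computing the optimum is NP-hard. By hiding information behind masks, as in Example 3, we obtain a gap that spans almost the whole interval.

**Theorem 4.** *Fix $\delta\in(0,1)$. It is NP-hard to distinguish instances of* REDESCRIBE *with $\mathrm{OPT}\le2^{-N^{1-\delta}}$ from instances with $\mathrm{OPT}=1$. If we require $\mathcal B=\emptyset$, it is NP-hard to distinguish $\mathrm{OPT}\le N^{\delta-1}$ from $\mathrm{OPT}=1$. In both settings it is NP-hard to find any $\mathcal V$ at distance below 1, even given the promise that the small optimum holds.*

*Proof.* Given in Appendix A. ∎

Unless P = NP, no polynomial-time algorithm approximates the distance within a factor $2^{N^{1-\delta}}$, and none guarantees any positive fraction of the optimal similarity $1-\mathrm{OPT}$.

Noise is necessary for this gap. By (1), an instance with exact tiles has $\mathrm{OPT}<1$ precisely when some candidate meets the target outside $s(\mathcal B)$, which is easy to check.

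### 5.2 Ranking Results Iteratively

Suppose that we rank complete results by repeatedly adding the one that brings our selection closest to the union of all results. By (3), this is greedy maximisation of $\Gamma$. For a compatible family, (5) shows that $\Gamma$ is a weighted coverage function, and so it is monotone and submodular. The guarantee of Nemhauser et al. (1978) then applies: for every $j$, the first $j$ results attain at least a fraction $1-1/e$ of the largest gain of any $j$ results.

## 6 Related Work

The closest work is that of Tatti and Vreeken (2012). Besides (1), they proved the bound $d\le2$ (Theorem 6), the triangle inequality for exact tiles (Theorem 8), and formulas for tile sets that are disjoint outside an exact background (Theorem 7) or nested (Theorem 10). We know of no later extension of (1), nor of an inapproximability result for REDESCRIBE.

Their models build on De Bie (2011). He used the fact that the self-information of exact tiles under a *fixed* background model is a weighted coverage function, and derived the greedy guarantee for it. In (5) the tiles are noisy and the model is refitted.

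Expression (3) has the form of the metric of Rajski (1961), which relies on the submodularity of joint entropy. Kosub (2019) and Bădică and Bădică (2026) prove triangle inequalities for Jaccard distances built from modular, submodular or certain supermodular functions. These works assume such a property. We determine when the information in tile sets has a Jaccard representation.

The decomposition in our proof of Theorem 1(a) follows the theory of orthogonal designs (Tjur 1984; Andersson 1990). There, commuting projections generate a distributive lattice over which sums of squares decompose. Entropy is not quadratic, and we need the projections to commute under all weights. Lemma 1 identifies this condition using the theory of matroid components of Whitney (1935). The effect in Example 3 is familiar from suppressor variables in regression (Das and Kempe 2008) and from linear secret sharing (Karchmer and Wigderson 1993).

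With exact tiles, REDESCRIBE resembles positive-negative partial set cover (Miettinen 2008) and red-blue set cover. These are hard to approximate, but they admit polynomial approximation factors (Chlamtáč et al. 2023). Theorem 4 rules out such factors for noisy tiles. Our encoding of satisfiability by non-conflicting literal occurrences is the standard one of Karp (1972).

## 7 Discussion

Theorem 1(b) is a worst-case statement over sizes and data. An incompatible pair may well behave properly on the dataset at hand, and Theorem 2 gives one sufficient reason. We have not characterised the tile sets of *fixed* size for which $d\le1$ under all frequencies.

Compatibility is a real restriction. Crossing clusterings need not be compatible, and neither need exact tiles under a noisy background. The dichotomy shows that this reflects the measure itself: by (3), a distance above 1 means that two results together say more than the sum of what they say separately.

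Our results are theoretical, and we make no claim about how often such effects occur in real data. We also leave open the best approximation factor for REDESCRIBE with exact tiles.

## 8 Conclusion

We extended the Jaccard theorem from exact tiles to all compatible families of noisy tiles, and showed that every other overlap pattern allows distances arbitrarily close to 2. For general tile sets the Jaccard formula holds up to an error governed by the entropy of the noise level. With unrestricted noise, the distances can approximate any table of values in $[0,2]$, and finding any redescription better than the empty one is NP-hard.

## A Proofs for Theorems

Recall that if orthogonal projections $P$ and $Q$ commute, then $PQ$ projects onto the intersection of their ranges, and $P+Q-PQ$ projects onto the sum.

### Proof of Lemma 1

*(i) implies (ii).* The coordinate spaces of $E_1$ and $E_2$ are orthogonal under all weights. Both projections are therefore block diagonal. Within each block their ranges are nested, so they commute.

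*(ii) implies (iii).* The inclusion $\supseteq$ is clear. Let $u\in(V+W)[Y]$. Put weight 1 on $Y$ and weight $c\ge1$ elsewhere, and let $P,Q$ be the corresponding projections onto $V,W$. Set $v_c=Pu\in V$. Since $u=(P+Q-QP)u$, we have $u-v_c=Q(u-Pu)\in W$.

The weighted norm of $v_c$ is at most that of $u$, which does not depend on $c$. So, as $c\to\infty$, the vectors $v_c$ stay bounded and their coordinates outside $Y$ tend to zero. Any limit point $v$ satisfies $v\in V[Y]$ and $u-v\in W[Y]$.

*(iii) implies (i).* A *circuit* of a finite indexed family of vectors is a minimal dependent subfamily. We use the following fact (Whitney 1935). Being equal or lying in a common circuit is an equivalence relation on the family, and the span of the family is the direct sum of the spans of the classes.

Let $C=V\cap W$. In $\mathbb R^E/C$ consider the family consisting of the images of the unit vectors, a basis $(a_i)$ of $V/C$, and a basis $(b_j)$ of $W/C$. We claim that no circuit contains both some $a_i$ and some $b_j$.

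Suppose that one does, and let $Y$ index its unit vectors. Its linear relation reads $a+b\equiv u\pmod C$. Here $a\in V$ represents a non-trivial combination of its $a_i$, the vector $b\in W$ represents a combination of its $b_j$, and $u$ vanishes outside $Y$. Then $u\in(V+W)[Y]$, so $u=v+w$ with $v\in V[Y]$ and $w\in W[Y]$. The vector

$$v-a=(b-w)+(u-a-b)$$

lies in both $V$ and $W$. Hence $a\equiv v\pmod C$. This is a non-trivial relation within the circuit that uses no $b_j$, contradicting minimality.

Let $K_1$ be the span of the classes containing some $a_i$, and let $K_2$ be the span of the other classes. Partition $E$ into $E_1,E_2$ according to the classes of the unit vectors. Then $\mathbb R^E/C=K_1\oplus K_2$, with $V/C\subseteq K_1$ and $W/C\subseteq K_2$.

For $v\in V$, the image of $v|_{E_2}=v-v|_{E_1}$ lies in both $K_2$ and $K_1$. Hence $v|_{E_2}\in C$. In the same way $w|_{E_1}\in C$ for $w\in W$. ∎

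### Proof of Theorem 1(a)

Write $[k]=\{1,\dots,k\}$ and $V_i=\langle\mathcal T_i\cup\mathcal B\rangle$. Let $\mathcal L$ be the collection of subspaces obtained from the $V_i$ by sums and intersections.

Fix positive weights. By Lemma 1 the projections onto the $V_i$ commute. By induction, the projection onto any member of $\mathcal L$ is a polynomial in them, so all these projections commute. This holds for all weights, and so by Lemma 1 any two members of $\mathcal L$ are compatible. Hence

$$f(V+W)+f(V\cap W)=f(V)+f(W)\qquad(V,W\in\mathcal L) \tag{6}$$

holds for $f=I$ by (4). It also holds for $f=\dim$. Furthermore, intersection distributes over sums in $\mathcal L$, because commuting projections satisfy $P'(P+Q-PQ)=P'P+P'Q-(P'P)(P'Q)$.

For non-empty $S\subseteq[k]$ define

$$V_S=\bigcap_{i\in S}V_i,\qquad V_S^-=\begin{cases}\sum_{j\notin S}V_{S\cup\{j\}}&S\ne[k],\\ \langle\mathcal B\rangle&S=[k].\end{cases}$$

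For $f\in\{I,\dim\}$ put $\mu_f(S)=f(V_S)-f(V_S^-)$. This is non-negative because $V_S^-\subseteq V_S$.

Let $\mathcal F$ be a non-empty family of non-empty subsets of $[k]$ that is closed under taking supersets. We claim that

$$f\Big(\sum_{S\in\mathcal F}V_S\Big)-f(\langle\mathcal B\rangle)=\sum_{S\in\mathcal F}\mu_f(S). \tag{7}$$

For $\mathcal F=\{[k]\}$ this is the definition. Otherwise take a minimal member $S$ of $\mathcal F$, and note that $S\neq[k]$. The family $\mathcal F'=\mathcal F\setminus\{S\}$ is again closed under supersets. With $W=\sum_{S'\in\mathcal F'}V_{S'}$, distributivity gives

$$V_S\cap W=\sum_{S'\in\mathcal F'}V_{S\cup S'}=V_S^- .$$

The last equality holds because no $S'\in\mathcal F'$ is contained in $S$, while every $S\cup\{j\}$ with $j\notin S$ belongs to $\mathcal F'$. By (6), $f(V_S+W)=f(W)+\mu_f(S)$. So (7) follows by induction on $|\mathcal F|$.

Now set

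$$\Omega=\{S\mid V_S\ne V_S^-\},\qquad X_i=\{S\in\Omega\mid i\in S\},\qquad \mu=\mu_I .$$

The sets do not depend on the frequencies, and $\mu_I$ vanishes outside $\Omega$. Each $S\in\Omega$ has $\mu_{\dim}(S)\ge1$, so (7) for the family of all non-empty sets gives $|\Omega|\le N$.

For non-empty $R$, let $\mathcal F$ consist of the sets meeting $R$. Then $\sum_{S\in\mathcal F}V_S=\sum_{i\in R}V_i$, and (7) with $f=I$ is (5). The case $R=\emptyset$ is trivial. Substituting (5) into (3) gives the formula for $d$. If $\mu(X_i\cup X_j)=0$, both sides equal 1 by convention. ∎

### Proof of Theorem 1(b)

Let $V=\langle\mathcal T_i\cup\mathcal B\rangle$ and $W=\langle\mathcal T_j\cup\mathcal B\rangle$. By Lemma 1 there is $Y\subseteq E$ with $V[Y]+W[Y]\subsetneq(V+W)[Y]$. These spaces are defined over the rationals. So there is a non-zero integer vector $u\in(V+W)[Y]$ orthogonal to $V[Y]+W[Y]$.

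Since $V[Y]^\perp=V^\perp+\mathbb R^{E\setminus Y}$, there is a vector $z^V$ that vanishes on $Y$ and satisfies $z^V-u\perp V$. Choose $z^W$ in the same way.

Let $K=\max_e|u_e|$, and let $t$ and $L$ be positive integers. We resize as follows.

- Each $e\in Y$ becomes a block of $2tK$ rows containing $t(K+u_e)$ ones.
- Each $e\notin Y$ becomes a mask with $2L$ rows.

For a vector $y$ on the new entries, let $z_e$ be the sum of $y-\frac12$ over the block of $e$. The data itself has $z=tu$. Hence $y$ satisfies the constraints of $\mathcal T_i\cup\mathcal B$ if and only if $z-tu\perp V$, and likewise for $\mathcal T_j\cup\mathcal B$ and $W$.

For large $L$ we can take $y$ constant on blocks with $z=tz^V$, or with $z=tz^W$. By (2),

$$I(\mathcal T_i\cup\mathcal B)\le 2t^2\|z^V\|^2/L,\qquad I(\mathcal T_j\cup\mathcal B)\le 2t^2\|z^W\|^2/L .$$

If $y$ satisfies both sets of constraints, then $z\cdot u=t\|u\|^2$, because $u\in V+W$. As $u$ vanishes outside $Y$, the Cauchy-Schwarz inequality gives $\sum_{e\in Y}z_e^2\ge t^2\|u\|^2$. By convexity of $\varphi$ and (2), the block of $e\in Y$ costs at least $z_e^2/(tK)$. Therefore, for every $L$,

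$$I(\mathcal T_i\cup\mathcal T_j\cup\mathcal B)\ge t\|u\|^2/K .$$

Let $0<\gamma<\min(1,\varepsilon/2)$. Choose $t$ so that this lower bound is at least $1+1/\gamma$. Then choose $L$ so that both upper bounds are at most $\gamma$. Since $0\le I(\mathcal B)\le\gamma$, we get

$$\Gamma(\mathcal T_i)\le\gamma,\qquad\Gamma(\mathcal T_j)\le\gamma,\qquad\Gamma(\mathcal T_i\cup\mathcal T_j)\ge1/\gamma .$$

By (3) the distance is at least $2-2\gamma^2>2-\varepsilon$.

The new entry $Z$ lies in no other tile, so adding it raises each gain by exactly 1. Each enlarged set is then at distance at most $1-1/(1+\gamma)<\varepsilon$ from $\{Z\}$. Their mutual distance is at least $2-(2+2\gamma)/(1+1/\gamma)=2-2\gamma>2-\varepsilon$. ∎

### Proof of Theorem 2

For $\mathcal A\subseteq\mathcal M$ let $y$ attain $I(\mathcal A)$, and put $R(\mathcal A)=\sum_{e\in s(\mathcal A)}h(y_e)$. Outside $s(\mathcal A)$ we have $y_e=\frac12$, so $I(\mathcal A)=|s(\mathcal A)|-R(\mathcal A)$.

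Let $q_e=\min(y_e,1-y_e)$ on $s(\mathcal A)$, and $q_e=0$ on the rest of $s(\mathcal M)$. Since $y$ has average $\alpha_T$ on each $T\in\mathcal A$,

$$\sum_eq_e\le\sum_{T\in\mathcal A}\sum_{e\in s(T)}q_e\le\sum_{T\in\mathcal A}|s(T)|\min(\alpha_T,1-\alpha_T).$$

As also $q_e\le\frac12$, the average of $q$ over $s(\mathcal M)$ is at most $\nu$. The function $h$ is concave and increasing on $[0,\frac12]$, so

$$0\le R(\mathcal A)\le|s(\mathcal M)|\,h(\nu). \tag{8}$$

Write $d=d(\mathcal T,\mathcal U;\mathcal B)$, and note that $0\le d\le2$. By (3),

$$d\,\Gamma(\mathcal T\cup\mathcal U)=2\Gamma(\mathcal T\cup\mathcal U)-\Gamma(\mathcal T)-\Gamma(\mathcal U),$$

and this also holds when all gains vanish. Substituting $I(\mathcal A)=|s(\mathcal A)|-R(\mathcal A)$ and rearranging gives

$$d\,|X\cup Y|-|X\triangle Y|=\big[R(\mathcal T\cup\mathcal B)+R(\mathcal U\cup\mathcal B)\big]-\big[(2-d)R(\mathcal M)+d\,R(\mathcal B)\big].$$

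By (8), both brackets lie between $0$ and $2|s(\mathcal M)|h(\nu)$. Dividing by $|X\cup Y|$ proves the bound.

For the last claim, take a one-column dataset in which a fraction $\nu$ of the entries are zeros, and let $Z$ be the set of zeros. Put $\mathcal T=\{E\}$ and $\mathcal U=\{E,Z\}$. The noise level is $\nu$, and $X=Y=E$. We have $\Gamma(\mathcal T)=N(1-h(\nu))$ and $\Gamma(\mathcal U)=\Gamma(\mathcal T\cup\mathcal U)=N$. Hence $d=h(\nu)$. ∎

### Proof of Theorem 3

Choose positive integers $K$ and $K_{ij}$ such that $2K_{ij}/(K+K_{ij})$ is within $\varepsilon/2$ of $\delta_{ij}$ for all $i<j$. The dataset has one column. It consists of a block $Z$ of $K$ ones and, for each $i<j$, a block $Z_{ij}$ of $K_{ij}$ ones and a mask $G_{ij}$ with $2L$ rows.

Every tile set contains $Z$. For each $i<j$, we put $G_{ij}$ in $\mathcal T_i$ and $G_{ij}\cup Z_{ij}$ in $\mathcal T_j$.

The cost separates over $Z$ and the sets $G_{ij}\cup Z_{ij}$. The block $Z$ contributes $K$. The set $G_{ij}\cup Z_{ij}$ contributes $K_{ij}$ if both of its tiles are present. Otherwise it contributes at most $K_{ij}^2/(2L)$, by (2).

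As $L\to\infty$, we thus have $\Gamma(\mathcal T_i)\to K$ and $\Gamma(\mathcal T_i\cup\mathcal T_j)\to K+K_{ij}$. By (3) the distance tends to $2K_{ij}/(K+K_{ij})$. ∎

### Proof of Theorem 4

We reduce from 3SAT. The construction has two parameters, an integer $k\ge0$ and an even integer $b\ge2$. We write $\rho=4^{-k}/b$.

The dataset has one column and consists of disjoint blocks. Every tile is a union of blocks. The *displacement* of a union of blocks $Q$ under $y$ is $z(Q)=\sum_{e\in Q}(y_e-x_e)$. A tile $Q$ imposes the constraint $z(Q)=0$. By convexity we may take $y$ constant on blocks. By (2), a mask with $\ell$ rows and displacement $z$, where $|z|\le\ell/2$, costs between $2z^2/\ell$ and $4z^2/\ell$.

*Locks.* A *lock* consists of a single entry $Q_0$ holding a one, together with two-row masks $Q_i,Q_i',Q_i''$ for $i=1,\dots,k$. For every lock, $\mathcal B$ contains the tiles

$$Q_i\cup Q_i'',\qquad Q_i'\cup Q_i'',\qquad Q_{i-1}\cup Q_i\cup Q_i'\qquad(i=1,\dots,k).$$

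There are no other background tiles, so $\mathcal B=\emptyset$ when $k=0$.

These constraints say that $z(Q_i)=z(Q_i')=-z(Q_i'')=-z(Q_{i-1})/2$. The state of a lock is therefore a single number $t=-z(Q_0)\in[0,1]$, and each mask at level $i$ has displacement $\pm t2^{-i}$. The masks together cost at most $\sum_i6t^24^{-i}\le2t^2$. So the cost $f(t)$ of the lock satisfies

$$1-h(t)\le f(t)\le1-h(t)+2t^2 .$$

Let $t^*$ minimise $f$. Then $f(t^*)\le f(\frac12)\le\frac12$ and $f(0)=1$, so $g=f(0)-f(t^*)\ge\frac12$.

Call the lock *at rest* if $t=t^*$ and *open* if $t=0$. Call $Q_k$ its *handle*. The handle has displacement zero if and only if the lock is open. At rest it has a displacement $\sigma$ with $|\sigma|\le2^{-k}$.

Under $\mathcal B$ alone, all locks are at rest and all other masks have displacement zero. Hence $\Gamma(\mathcal A)$ is the least total charge subject to the constraints of $\mathcal A$, where a lock is charged $f(t)-f(t^*)$ and every mask outside the locks is charged its cost.

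*The instance.* Say that two occurrences $o,o'$ of literals in the formula *conflict* if the literals are complementary. We create the following blocks.

- A mask $G_c$ for each clause $c$, and a mask $H_{oo'}$ for each ordered conflicting pair. We call these $r$ masks *large*, and give each $L=2^{12}rb$ rows. Let $G=\bigcup_cG_c$.
- A mask $F$ with $b$ rows.
- Two locks with handles $Z$ and $Z'$, and a lock with handle $Z_{\{o,o'\}}$ for each unordered conflicting pair.

The target $\mathcal T$ consists of the tiles

$$Z,\qquad G\cup F\cup Z',\qquad H_{oo'}\cup H_{o'o}\cup Z_{\{o,o'\}}\quad\text{for each conflicting pair.}$$

The candidates $\mathcal U$ are the tile $G\cup Z$, all masks $H_{oo'}$, and, for each occurrence $o$ in a clause $c$, the tile

$$A_o=G_c\cup\bigcup_{o'\text{ conflicting with }o}H_{oo'} .$$

All frequencies are read from the dataset.

*Basic estimates.* Let $\beta$ be the least total charge of $F$ and the lock of $Z'$ subject to $z(F)+z(Z')=0$. Leaving the lock at rest shows that $\beta\le4\rho$.

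For a lower bound, consider the state $t$ of this lock. If $t\le1/32$, the lock is charged at least $1-h(1/32)-\frac12>\frac14$. Otherwise $F$ is charged at least $2(2^{-k}/32)^2/b=2^{-9}\rho$. Hence

$$2^{-9}\rho\le\beta\le4\rho .$$

If every large mask has displacement at most $|\sigma|$ in absolute value, then their total charge is at most

$$4r\,4^{-k}/L=2^{-10}\rho\le\beta/2. \tag{9}$$

The target forces the lock of $Z$ open. We can satisfy its other tiles by leaving all other locks at rest, and displacing by $-\sigma$ one clause mask and one of the two masks of each conflicting pair. So by (9),

$$g\le\Gamma(\mathcal T)\le g+\beta/2. \tag{10}$$

*A satisfying assignment gives a small distance.* Select one true occurrence in each clause. Let $\mathcal V$ contain $G\cup Z$ and, for each selected $o$, the tile $A_o$ and all $H_{oo'}$. These constraints force $z(G_c)=0$ for every clause, and hence $z(Z)=0$. Thus $\Gamma(\mathcal V)\ge g$.

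To satisfy $\mathcal V\cup\mathcal T$, open the lock of $Z$, and set $F$ and the lock of $Z'$ at total charge $\beta$. Each conflicting pair $\{o,o'\}$ has an unselected member, say $o$. Leave the lock of the pair at rest, and displace $H_{oo'}$, which lies in no tile of $\mathcal V$, by $-\sigma$. Give all other large masks displacement zero.

By (9), $\Gamma(\mathcal V\cup\mathcal T)\le g+3\beta/2$. With (3) and (10) we obtain

$$d(\mathcal V,\mathcal T;\mathcal B)\le2-\frac{2g}{g+3\beta/2}\le\frac{3\beta}{g}\le24\rho .$$

*A distance below 1 gives a satisfying assignment.* Let $\mathcal V\subseteq\mathcal U$ have $d(\mathcal V,\mathcal T;\mathcal B)<1$. By (3) and (10),

$$\Gamma(\mathcal V\cup\mathcal T)<\Gamma(\mathcal V)+\Gamma(\mathcal T)\le\Gamma(\mathcal V)+g+\beta/2. \tag{11}$$

Since $\Gamma(\mathcal V\cup\mathcal T)\ge\Gamma(\mathcal T)$, this forces $\Gamma(\mathcal V)>0$. Every candidate other than $G\cup Z$ is a union of large masks, and such tiles are all satisfied at no charge. Hence $G\cup Z\in\mathcal V$.

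Opening only the lock of $Z$ satisfies all candidates, so $\Gamma(\mathcal V)\le g$. The constraints of $\mathcal V\cup\mathcal T$ give $z(Z)=0$, then $z(G)=0$, and then $z(F)+z(Z')=0$. So $\Gamma(\mathcal V\cup\mathcal T)\ge g+\beta$, and (11) yields $\Gamma(\mathcal V)>\beta/2$.

Call an occurrence $o$ *active* if $\mathcal V$ contains $A_o$ and all masks $H_{oo'}$.

Suppose that some clause $c$ has no active occurrence. Leave all locks at rest and displace $G_c$ by $-\sigma$. For each $o$ in $c$ with $A_o\in\mathcal V$, displace one mask $H_{oo'}\notin\mathcal V$ by $\sigma$. With zero displacement on the remaining masks outside the locks, this satisfies $\mathcal V$. Then $\Gamma(\mathcal V)\le\beta/2$ by (9), a contradiction.

Suppose that two active occurrences $o,o'$ conflict. Then $\mathcal V$ contains both $H_{oo'}$ and $H_{o'o}$, so $\mathcal V\cup\mathcal T$ also forces the lock of $Z_{\{o,o'\}}$ open. This gives $\Gamma(\mathcal V\cup\mathcal T)\ge2g+\beta$, which contradicts (11) since $\Gamma(\mathcal V)\le g$.

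Therefore making all active occurrences true satisfies the formula, and we can read this assignment from $\mathcal V$ in polynomial time. In particular, an unsatisfiable formula has $\mathrm{OPT}=1$.

*Choosing the parameters.* There are at most $2r$ locks, each with $6k+1$ entries. Hence

$$N\le rL+b+2r(6k+1)\le2^{13}r^2(b+k).$$

Let $\Lambda=(2^{20}r^2)^{\lceil1/\delta\rceil}$, which is polynomial in the size of the formula. Take $(k,b)=(\Lambda,2)$ or $(k,b)=(0,\Lambda)$. In both cases the construction takes polynomial time, and

$$N^{1-\delta}\le2^{14}r^2\Lambda^{1-\delta}\le\Lambda/64 .$$

In the first case, a satisfiable formula has $\mathrm{OPT}\le12\cdot4^{-\Lambda}<2^{-N^{1-\delta}}$. In the second case $\mathcal B=\emptyset$, and a satisfiable formula has $\mathrm{OPT}\le24/\Lambda<N^{\delta-1}$. ∎
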